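\documentclass[11pt,a4paper,oneside,final]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Coercivity Thresholds for the Lipschitzian Regularity of Abnormal
Minimizers of Generic Single-Input Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual conditions for boundedness of optimal controls exclude abnormal
minimizers. We ask whether this exclusion is needed for generic smooth,
time-dependent, control-affine systems on $\R^n$ with one input. Consider the
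Lagrangians which satisfy a Tonelli--Morrey condition in the state and are
bounded below by $\theta(|u|)$, with $\theta$ convex and superlinear. For
$n\le3$ we prove that, for a generic system, all minimizers of all these
Lagrangians have bounded controls if and only if
$\int^\infty\theta(r)\,r^{-n-1}\dd r=\infty$. For $n\ge4$ every polynomial
$\theta$ fails on a nonempty open set of systems. In high dimension no
coercivity is enough, and failure is itself generic: for an open and dense set
of systems, every continuous Lagrangian of at least quadratic growth has, for
suitable boundary conditions, a unique minimizer, and this minimizer is not
Lipschitzian.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Consider the minimization of $\int_a^bL(t,x,u)\,\dd t$ over the trajectories
of a system $\dot x=\varphi(t,x,u)$ which join two given points, with no
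restriction on the control. Existence theory produces an optimal control which
is merely integrable. One wants it to be bounded, so that the trajectory is
Lipschitzian, the classical maximum principle applies, and there is no
Lavrentiev gap.

Some hypothesis is needed already in the calculus of variations \cite{BM},
where sufficient conditions go back to Tonelli (see \cite{CV85}). Linear
systems were treated by Clarke and Vinter \cite{CV90}, and control-affine
systems by Sarychev and Torres \cite{ST}. For general dynamics, the main
result of Torres \cite{T} reads as follows.

\begin{theorem}[\cite{T}]\label{t:torres}
Suppose that $L$ is bounded below by a superlinear function of $|\varphi|$,
that $|\varphi|\to\infty$ as $|u|\to\infty$, and that
\[
|L_t|+|L_x|\le c|L|+k,\qquad |\varphi_t|\le c|\varphi|+k,\qquad
|(\varphi_i)_x|\le c|\varphi_i|+k .
\]
Then every minimizing control is either essentially bounded or abnormal.
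\end{theorem}

Abnormal controls are also left out in \cite{CV90,ST}, and \cite{T} closes by
asking how regularity could be established for them. No unconditional result
is possible. For $\dot x_1=u$, $\dot x_2=(x_1^3-t^2)^2$, the boundary
conditions $x_2(0)=x_2(1)$ force $x_1=t^{2/3}$. But this system is very
degenerate, and its singular control has infinite cost if $L\ge|u|^3$. So two
questions remain. Does the phenomenon disappear under a small perturbation of
the system? Can it be removed by stronger coercivity?

For generic control-affine systems with two or more inputs and a quadratic
cost, Chitour, Jean and Tr\'elat \cite{CJT} showed, working with bounded
controls, that there are no nontrivial singular minimizers. With one input,
abnormal minimizers survive perturbation, and this is the case we study. Our
systems are smooth and time-dependent, with state space $\R^n$. We consider
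all Lagrangians with $|L_x|\le c|L|+k$ and $L\ge\theta(|u|)-k$, where $\theta$
is convex, nondecreasing and superlinear, and all boundary conditions. The
results, stated precisely in Section~\ref{s:main}, are these.
\begin{center}
\begin{tabular}{ll}
\hline
Dimension & Are all minimizing controls bounded?\\
\hline
$n=1$ & generically yes, for every $\theta$\\
$n=2$ & generically yes if and only if $\int^\infty\theta(r)r^{-3}\dd r=\infty$\\
$n=3$ & generically yes if and only if $\int^\infty\theta(r)r^{-4}\dd r=\infty$\\
$n\ge4$ & for each $\theta(r)=r^p$, no on a nonempty open set of systems\\
$n\ge n_0$ & no for every $\theta$, on one open and dense set of systems\\
\hline
\end{tabular}
\end{center}
Here $n_0$ is an absolute constant. The positive statements for $n=2,3$ come
from bracket conditions which can be checked on a given system in any
dimension. The last line holds in a stronger form: \emph{every} continuous
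Lagrangian with $L\ge cu^2-k$, $c>0$, has a non-Lipschitzian minimizer.

Bonnard and Kupka \cite{BK} proved that singular trajectories of generic
single-input systems are given almost everywhere by the usual singular
feedback. We are concerned with the remaining times, at which the denominator
of this feedback vanishes. The blow-up of the feedback at a fold is well
known (see \cite{BR}), and so is the local minimality of abnormal arcs on
which the denominator does not vanish \cite{AS,LS}. The planar system of
brackets that we use in Section~\ref{s:pos} also underlies \cite{BCJPS}.
Nonsmooth abnormal geodesics of particular sub-Riemannian structures were
found in \cite{CJM,CLN}. There the controls can always be made bounded by
reparameterization, which a drift prevents. From \cite{LS,CJM,CLN} we take the
device of a state whose derivative is a square, and from \cite{CLN} that of
encoding a singular differential equation in the square. We also use Goh's
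transformation, Krener's approximation of one system by another \cite{K}, and
Vijayaraghavan's idea \cite{V} of producing abnormal growth in an algebraic
differential equation by two nearly commensurable frequencies.

After fixing notation (Section~\ref{s:form}), we show that under the bracket
conditions an abnormal control can only blow up at a rate which coercivity
forbids (Section~\ref{s:pos}). We then construct three stable singularities
and prove that they are minimizing (Section~\ref{s:low}), and construct
singularities of arbitrarily slow growth (Section~\ref{s:high}). The theorems
follow (Section~\ref{s:main}), and are illustrated on a problem with
$L=u^2$ (Section~\ref{s:ex}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Formulation of the Problem}\label{s:form}

Let $\Sigma_n$ be the space of pairs of $C^\infty$ maps
$f,g:\R\times\R^n\to\R^n$, with the Whitney topology.

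\medskip\noindent\textbf{Problem $\mathbf{(P)}$.}
\begin{gather*}
\int_a^bL(t,x(t),u(t))\,\dd t\longrightarrow\min,\qquad u\in L_1([a,b];\R),\\
\dot x=f(t,x)+g(t,x)\,u,\qquad x(a)=A,\quad x(b)=B .
\end{gather*}
Minimizers are global and have finite cost. Throughout,
$\theta:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, and
$\theta(r)/r\to\infty$.

\begin{definition}
We write $L\in\mathcal L(\theta)$ if $L$ and $L_x$ are continuous and, for some
constants $c,k$, one has $L\ge\theta(|u|)-k$ and $|L_x|\le c|L|+k$. A system
is \emph{$\theta$-regular} if all minimizing controls of $(P)$ are essentially
bounded, for all $L\in\mathcal L(\theta)$ and all $a,b,A,B$.
\end{definition}

A trajectory, or its control, is \emph{abnormal} if the adjoint equation
$\dot\psi=-\psi(f_x+ug_x)$ has a nonzero solution with $\psi\cdot g\equiv0$.
We need only the following elementary form of Theorem~\ref{t:torres}.

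\begin{lemma}\label{l:pmp}
If $L\in\mathcal L(\theta)$, every unbounded minimizing control is abnormal.
\end{lemma}

\begin{proof}
By Gronwall's inequality, $L(t,\cdot,u(t))$ has an integrable Lipschitz
constant in a tube around the minimizer. So has $f+gu(t)$. Hence the maximum
principle holds \cite[\S5.2]{C}. If the cost multiplier vanishes, maximality
gives $\psi\cdot g\equiv0$. If it equals $-1$, comparison with the control
value $0$ gives $\theta(|u(t)|)\le C(1+|u(t)|)$, so $u$ is bounded.
\end{proof}

Put $X_0=\partial_t+f\cdot\partial_x$ and $X_1=g\cdot\partial_x$. For words $J$
in the letters $0,1$ define
\[
Y=[X_1,X_0],\qquad Y_{iJ}=[X_i,Y_J],\qquad P_J=\psi\cdot Y_J .
\]
These brackets have no $t$-component, and $Y_{01}=Y_{10}$ by the Jacobi
identity. Along any solution of the state and adjoint equations,
\begin{equation}\label{e:P}
\frac{\dd}{\dd t}(\psi\cdot g)=-P,\qquad \dot P_J=P_{0J}+uP_{1J}.
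\end{equation}
Thus an abnormal trajectory satisfies $P\equiv0$, and $P_0+uP_1=0$ almost
everywhere. Where $P_1\ne0$ its control is smooth, and
\begin{equation}\label{e:ric}
P_1\dot u=-Q,\qquad Q=P_{00}+2P_{01}u+P_{11}u^2 .
\end{equation}

\medskip\noindent\textbf{The local form.}
In Sections \ref{s:low} and \ref{s:high} we work near a point where $g\ne0$.
Choose coordinates $(t,\xi,z)\in\R\times\R\times\R^{n-1}$, centered at the
point, in which $X_1=\partial_\xi$. The system becomes
\begin{equation}\label{e:loc}
\dot\xi=v:=u+\phi(t,\xi,z),\qquad \dot z=F(t,\xi,z).
\end{equation}
There we regard $v$ as the control and use $X_0=\partial_t+F\cdot\partial_z$.
We take $\psi\in\R^{n-1}$, $H=\psi\cdot F$ and $\dot\psi=-H_z$. Then $P=H_\xi$,
$P_1=H_{\xi\xi}$, and so on. The formula for $\dot P_J$ and \eqref{e:ric} hold
with $v$ in place of $u$. If $\psi\ne0$ and $P\equiv0$, the trajectory is
abnormal.

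We shall compare a reference trajectory $(\tilde\xi,\tilde z)$ on $[0,b]$,
issued from the origin, with a competitor $(\xi,z)$ which has the same
endpoints and stays near the origin. The difference between the values of a
function $E$ on the competitor and on the reference is $\Delta E$, and
$e=\Delta\xi$. The norm of $L_2(0,b)$ is $\|\cdot\|$, and integrals without
limits are over $(0,b)$. Hardy's inequality reads
\begin{equation}\label{e:hardy}
\int t^\sigma|h|^q\le\Big(\frac q{|\sigma+1|}\Big)^q\int t^{\sigma+q}|\dot h|^q .
\end{equation}
It holds if $\sigma<-1$ and $h(0)=0$, or if $\sigma>-1$ and $h(b)=0$.
Gronwall's inequality, applied from either end, and \eqref{e:hardy} give, for
$\sigma\ne-1$,
\begin{equation}\label{e:dz}
|\Delta z(t)|\le C\min\Big\{\int_0^t|e|,\int_t^b|e|\Big\},\qquad
\int t^\sigma|\Delta z|^2\le C_\sigma\int t^{\sigma+2}e^2 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

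\section{Relation Between Coercivity and Boundedness of Abnormal Controls}
\label{s:pos}

For $j=2,3$ we pair the coercivity condition
\[
(C_j)\qquad\int_1^\infty\theta(r)\,r^{-j-1}\,\dd r=\infty
\]
with a spanning condition:
\begin{align*}
(S_2)&\qquad g,\ Y,\ Y_0,\ Y_1,\ Y_{01},\ Y_{11}\ \text{ span }\R^n;\\
(S_3)&\qquad g,\ Y,\ Y_0,\ Y_1,\ Y_{01},\ Y_{11},\ Y_{00}\ \text{ span }\R^n .
\end{align*}
Write $\ell(t)=t+\int_0^t|u|$.

\begin{lemma}\label{l:peak}
If $(C_j)$ holds and $\theta(|u|)\in L_1$, there is no $c>0$ such that
$\ell(t)\ge ct^{1-1/j}$ for all small $t>0$.
\end{lemma}

\begin{proof}
Suppose there is. For large $r$ take $t=(c/(2r+2))^j$. Then
\[
\int(|u|-r)_+\ge\ell(t)-(r+1)t\ge c'r^{1-j}.
\]
Since $\theta(s)\ge\int_0^\infty(s-r)_+\,\dd\theta'(r)$, we get
$\int^\infty r^{1-j}\dd\theta'(r)<\infty$. Two applications of Fubini's
theorem contradict $(C_j)$.
\end{proof}

\begin{proposition}\label{p:pos}
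Let $j\in\{2,3\}$. Assume $(C_j)$, and let $(S_j)$ hold at all points of an
abnormal trajectory with $\theta(|u|)\in L_1(a,b)$. Then $u$ is essentially
bounded.
\end{proposition}

\begin{proof}
We argue on the right of a given time, which we call $0$. The argument on the
left is symmetric. Lemma~\ref{l:peak} excludes $t=O(\ell^2)$, and for $j=3$ it
also excludes $t^2=O(\ell^3)$. By \eqref{e:P}, $P_J(t)=P_J(0)+O(\ell)$.

If $P_1(0)=0$, then $0=P(t)=P_0(0)t+O(\ell^2)$, so $P_0(0)=0$. Therefore $P_0$
vanishes everywhere outside the relatively open set
$\Omega=\{t:P_1(t)\ne0\}$. On $\Omega$ the control $u=-P_0/P_1$ is locally
bounded. By compactness it suffices to bound $u$ near a time
$0\notin\Omega$.

Let $\xi=\int_0^tu$. Integrating \eqref{e:P} twice gives
\begin{equation}\label{e:taylor}
P_{00}(0)\,t^2+2P_{01}(0)\,t\xi+P_{11}(0)\,\xi^2=O(\ell^3).
\end{equation}
If $P_{01}(0)=P_{11}(0)=0$, the spanning condition forces $j=3$ and
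$P_{00}(0)\ne0$. Then $t^2=O(\ell^3)$, which is excluded. So
$(P_{01},P_{11})\ne0$ near $0$. Almost everywhere outside $\Omega$ we have
$\dot P_0=\dot P_1=0$, that is, $P_{00}+uP_{01}=P_{01}+uP_{11}=0$. This bounds
$u$ outside $\Omega$ near $0$.

It remains to exclude a sequence $t_i\in\Omega$ with $t_i\downarrow0$ and
$|u(t_i)|\to\infty$. On $\Omega$, where $u\ne0$,
\begin{equation}\label{e:logs}
\frac{\dd}{\dd t}\log|u|=-\frac{Q}{uP_1},\qquad
\frac{\dd}{\dd t}\log|P_0|=-\frac{P_{00}+uP_{01}}{uP_1}.
\end{equation}

\emph{Case $P_{11}(0)\ne0$.} Choose $M\ge1$ and $\delta>0$ so that
$|Q|\ge cu^2$ when $t\le\delta$ and $|u|\ge M$. In this region $u$ is locally
strictly monotone, and $\dd\log|P_0|/\dd u=O(u^{-2})$. Move from $t_i$ in the
direction in which $|u|$ increases. While we remain in
$\Omega\cap[0,\delta]$, the value $|P_0|$ stays within a fixed factor of
$|P_0(t_i)|\ne0$. So we cannot reach the boundary of $\Omega$. Hence we move
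to the right and reach $\delta$, and $0<|P_0(\delta)|\le C|P_0(t_i)|$ for all
large $i$. This contradicts $P_0(t_i)\to0$.

\emph{Case $P_{11}(0)=0$.} Let $\varsigma$ be the sign of $P_{01}(0)$. Choose
$M\ge1$ large and then $\delta$ small, so that on $[0,\delta]$ the quotient
$Q/u$ has the sign $\varsigma$ when $|u|=M$, and $(P_{00}+uP_{01})/u$ has the
sign $\varsigma$ when $|u|\ge M$. Move from $t_i$ in the direction given by
the sign of $-\varsigma P_1(t_i)$. By \eqref{e:logs}, $|u|$ cannot descend to
$M$, and $|P_0|$ increases. Again we cannot leave $\Omega$, so we move to the
right and reach $\delta$. Letting $i\to\infty$, we find that $u$ is continuous
and $|u|>M$ on $(0,\delta]$. Then $\ell\le2|\xi|$, and \eqref{e:taylor} gives
$t|\xi|=O(\ell^3)$. Thus $t=O(\ell^2)$, which is excluded.
\end{proof}

\begin{lemma}\label{l:gen}
For $n=2,3$, the systems which satisfy $(S_n)$ everywhere form an open and
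dense subset of $\Sigma_n$. For $n=1$, an open and dense set of systems has no
abnormal trajectories.
\end{lemma}

\begin{proof}
Failure of $(S_n)$ defines an algebraic set of $3$-jets. By Thom's
transversality theorem it suffices to show that its codimension is at least
$n+2$. Take the base point at $t=0$. If $\chi$ vanishes there to order
$|J|+1$ and $w\in\R^n$, adding $\chi w$ to $g$ leaves the values of the shorter
brackets unchanged. It changes $Y_J$ by $-(X_JX_0\chi)w$, where $X_J$ is the
composition of the fields named by $J$.

Where $g\ne0$, take an affine function $s$ with $s=X_0s=0$ and $X_1s=1$ at the
point. The choices $\chi=1,t,t^2,ts,t^3,t^2s,ts^2$ show that the $n+4$ vectors
in $(S_n)$ depend submersively on the jet. So they fail to span in codimension
$5$. The jets with $g=Y=0$ have codimension $2n$. On the set
$\{g=0,\ Y\ne0\}$, which has codimension $n$, we have $Y_1=-g_xY$, and $g_x$,
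$Y$, $Y_0$, $Y_{00}$ can be varied independently. So the $n+1$ vectors
$Y,Y_0,Y_1$ (together with $Y_{00}$ if $n=3$) fail to span in further
codimension $2$. All three codimensions are at least $n+2$.

For $n=1$, transversality makes the set $\{g=Y=0\}\subset\R^2$ discrete, and
the graph of an abnormal trajectory would have to lie in it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Three Stable Types of Unbounded Minimizers}\label{s:low}

We use the local form \eqref{e:loc}. Let $\lambda_0$ denote the origin
together with a covector $\psi^0$.

\begin{definition}
The point $\lambda_0$ is of \emph{type} 2, 3 or 4, with \emph{exponent}
$\gamma$, if the corresponding conditions hold at $\lambda_0$.
\begin{description}
\item[Type 2.] $P=P_1=0$, $P_{11}=2$ and $P_0=-\kappa<0$. Here $\gamma=1/2$.
\item[Type 3.] $P=P_0=P_1=P_{01}=P_{11}=0$, $P_{111}=6$, $P_{00}=-2\kappa<0$
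and $F_\xi\ne0$. Here $\gamma=2/3$.
\item[Type 4.] $P_J=0$ for $|J|\le2$, $P_{111}=0$, $P_{011}=2$, $F_\xi\ne0$,
and $P_{101}=\beta:=-4\gamma^2/(3\gamma+1)$ with $3/4<\gamma<1$.
\end{description}
\end{definition}

\begin{lemma}\label{l:open}
For each $n\ge2$ there is a nonempty open subset of $\Sigma_n$ all of whose
systems have a point of type $\min\{n,4\}$. For $n\ge4$ its exponent can be
confined to any given open subinterval of $(3/4,1)$.
\end{lemma}

\begin{proof}
For $n=2,3,4$ take $\phi=0$, $\psi^0=(0,\dots,0,1)$ and, respectively,
\begin{gather*}
F=\tfrac13\xi^3-t\xi,\qquad
F=\big(\xi,\ \tfrac14\xi^4-t^2\xi+z_1\xi^2+tz_2\xi^2\big),\\
F=\big(\xi,\ \xi^4,\ \tfrac13t\xi^3+\tfrac{\beta-2}2z_1\xi^2+tz_2\xi+t^2z_3\xi\big).
\end{gather*}
Fix the last component of $\psi$ at $1$. Up to terms of second order at
$\lambda_0$,
\begin{align*}
(P,P_1)&=(-t,\ 2\xi),\\
(P,P_0,P_1,P_{01},P_{11})&=(\psi_1,\ -2t,\ 2z_1,\ 2\xi+2z_2,\ 6\xi),\\
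(P,P_0,P_1,P_{00},P_{01},P_{11},P_{111})&=
(\psi_1,\ z_2,\ (\beta-2)z_1,\ 2z_3,\ \beta\xi,\ 2t,\ 24\psi_2).
\end{align*}
So $\lambda_0$ has the required type and is a regular zero of the displayed
map. For $n>4$ add trivial state equations, which keeps the zero regular. A
nearby system has a local form with a nearby $F$, so the zero persists. The
inequalities persist too, and the normalization is restored by scaling $\psi$.
Finally, $\gamma$ depends continuously on $P_{101}/P_{011}$.
\end{proof}

The next lemma turns a solution of a model equation into an abnormal
trajectory. It is used again in Section~\ref{s:high}.

\begin{lemma}\label{l:shadow}
Let $\bar W$ solve $t\dot W=G(W)$ on $(0,1]$. Let the vector field $G$ and the
scalar function $V$ be smooth on the balls of radius $\varepsilon$ about the
points $\bar W(t)$. Suppose that on each ball, for a fixed scalar product,
\[
\langle G(W)-G(W'),W-W'\rangle\le\Lambda|W-W'|^2 .
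\]
Fix a vector $W^*$, a number $\nu>\Lambda\ge0$ and a small $b$.
\begin{enumerate}
\item[(a)] For each measurable $r$ with $|r(t)|\le t^\nu$ on $(0,b]$, the
equation $t\dot W=G(W)+rW^*$ has a unique solution $W_r=\bar W+O(t^\nu)$. The
bound is uniform in $r$.
\item[(b)] Suppose that $P(\lambda_0)=0$ and that the controls
$v_r=t^{\gamma-1}(V(W_r)+r)$ have a common integrable bound. Suppose also that
along the solution issued from $\lambda_0$ with any control $v_r$ one has
\[
P_1\ne0,\qquad|t^{1-\gamma}P_0/P_1+V(W_r)|\le t^\nu\qquad(0<t\le b).
\]
Then $P\equiv0$ for some $v_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The solution with $W(t_1)=\bar W(t_1)$ satisfies
$|W-\bar W|\le|W^*|t^\nu/(\nu-\Lambda)$ on $[t_1,b]$. Letting $t_1\to0$ gives
existence. For two solutions, $t^{-\Lambda}|W-W'|$ is nonincreasing and tends
to $0$ at $0$, which gives uniqueness. By compactness and uniqueness, weak$^*$
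convergence of $r$ implies uniform convergence of $W_r$. Then $v_r$ converges
weakly in $L_1$, and the solution issued from $\lambda_0$ converges uniformly.
Hence $r\mapsto-t^{1-\gamma}P_0/P_1-V(W_r)$ is a weak$^*$ continuous self-map
of the compact convex set $\{|r|\le t^\nu\}\subset L_\infty$. It has a fixed
point by the Schauder--Tychonoff theorem. For this point,
$\dot P=P_0+v_rP_1=0$.
\end{proof}

\begin{lemma}\label{l:exist}
From a point of type 2, 3 or 4 there issues an abnormal trajectory with
$\tilde\xi\sim c_0t^\gamma$ and $\tilde v\sim c_0\gamma t^{\gamma-1}$ as
$t\to0$. Here $c_0=\kappa^{1/2}$, $\kappa^{1/3}$ and $1$, respectively.
\end{lemma}

\begin{proof}
For any control $v=O(t^{\gamma-1})$, successive integration of \eqref{e:P}
gives
\begin{align*}
\text{type 2:}\quad&P_0=-\kappa+O(t^{1/2}),\quad P_1=2\xi+O(t);\\
\text{type 3:}\quad&P_{11}=6\xi+O(t),\quad P_{01}=O(t^{2/3}),\\
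&P_0=-2\kappa t+O(t^{4/3}),\quad P_1=3\xi^2+O(t^{5/3});\\
\text{type 4:}\quad&P_{11}=2t+O(t^{2\gamma}),\quad P_{01}=\beta\xi+O(t),\quad
P_{00},P_{111}=O(t^\gamma),\\
&P_0=\tfrac12\beta\xi^2+O(t^{1+\gamma}),\quad
P_1=2t\xi+(\beta-2)\textstyle\int_0^t\xi+O(t^2).
\end{align*}
Put $W_1=t^{-\gamma}\xi$ and $W_2=t^{-1-\gamma}\int_0^t\xi$. Near
$\bar W=(c_0,c_0/(1+\gamma))$ we obtain
$-t^{1-\gamma}P_0/P_1=V(W)+O(t^{1-\gamma})$, where, respectively,
\[
V=\frac\kappa{2W_1},\qquad V=\frac{2\kappa}{3W_1^2},\qquad
V=\frac{-\beta W_1^2}{4W_1+2(\beta-2)W_2}.
\]
The point $\bar W$ is an equilibrium of
$G=(V-\gamma W_1,\ W_1-(1+\gamma)W_2)$. The eigenvalues there are
$\{-1,-\frac32\}$, $\{-2,-\frac53\}$ and $\{0,-3\gamma-2\}$. If the
eigenvectors are declared orthonormal, $\Lambda$ can be made arbitrarily small
by decreasing $\varepsilon$. Apply Lemma~\ref{l:shadow} with $W^*=(1,0)$ and
$\nu=(1-\gamma)/2$.
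\end{proof}

For types 2 and 3 we shall see that there is no other admissible trajectory of
small cost. For type 4 we show instead that any competitor must deviate
strongly at some scale, and that this costs more than it can save.

\begin{proposition}\label{p:min}
For small $b$, the trajectory of Lemma~\ref{l:exist} is the unique minimizer
between its endpoints on $[0,b]$ in each of the following cases:
\begin{enumerate}
\item[(a)] type 2, $(C_2)$ fails, and $L=\theta(|u|)+\min\{u,0\}^2$;
\item[(b)] type 3, $(C_3)$ fails, and $L=\theta(|u|)$;
\item[(c)] type 4, $L=|u|^p$ with $p\ge4$, and $\eta:=1-\gamma$ is less than a
constant $\eta_p\in(0,\frac1{2p})$ which depends only on $p$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\theta(Ct^{-1/j})$ is integrable at $0$ when $(C_j)$ fails, and
$p\eta<1/2$ in (c). So the cost of $\tilde u$ is finite and tends to $0$ with
$b$. Take a competitor whose cost is not larger. It stays near the origin.
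Below, $o(1)$ refers to $b\to0$ and is uniform in the competitor. Integrating
the derivative of $\psi\cdot\Delta z$ gives
\begin{equation}\label{e:id}
0=\int\big(\mathcal E+\mathcal M+O(|\Delta z|^2)\big),
\end{equation}
where
\begin{align*}
\mathcal E&=H(t,\xi,\tilde z,\psi)-H(t,\tilde\xi,\tilde z,\psi),\\
\mathcal M&=\big(H_z(t,\xi,\tilde z,\psi)-H_z(t,\tilde\xi,\tilde z,\psi)\big)\Delta z .
\end{align*}
We expand $\mathcal E$ in powers of $e$, using $P\equiv0$ and the formulas in
the proof of Lemma~\ref{l:exist}. Note that $e\equiv0$ implies $u=\tilde u$.

\smallskip
(a) The term $\min\{u,0\}^2$ gives $\xi\ge-o(1)t^{1/2}$, so
$e\ge-2\tilde\xi$. Hence
\[
\mathcal E=e^2\big(\tilde\xi+\tfrac13e+o(1)(\tilde\xi+|e|)\big)\ge ct^{1/2}e^2 .
\]
Also $\mathcal M=O(|e||\Delta z|)$. By \eqref{e:dz}, the other terms in
\eqref{e:id} contribute $o(1)\int t^{1/2}e^2$. So $e\equiv0$.

\smallskip
In (b) and (c) we may assume that $H_{\xi z}(\lambda_0)=0$. Indeed, let $K$ be
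a symmetric matrix and let $\psi^0\cdot w=1$. The change of coordinates
$z\mapsto z+\frac12(z^TKz)w$ adds $KF_\xi$ to $H_{\xi z}(\lambda_0)$, and
$F_\xi\ne0$. It affects neither the controls nor the functions $P_J$.

\smallskip
(b) Now
\[
\mathcal E=e^2\big(\tfrac32\tilde\xi^2+\tilde\xi e+\tfrac14e^2
+o(1)(\tilde\xi^2+e^2)\big)\ge c(\tilde\xi^2+e^2)e^2,
\]
and $|\mathcal M|\le C(\tilde\xi+|e|)|e||\Delta z|\le\frac12\mathcal E+C|\Delta z|^2$.
So \eqref{e:id} and \eqref{e:dz} give $\int t^{4/3}e^2\le C\int t^2e^2$, and
$e\equiv0$.

\smallskip
(c) H\"older's inequality gives $|\xi|,|e|\le Ct^{3/4}$. Since
$\frac12P_1\sim\frac\gamma{3\gamma+1}t^{1+\gamma}$, we have
$\mathcal E\ge\frac15t^{1+\gamma}e^2-t|e|^3$. Put
$m=H_{\xi\xi z}(\lambda_0)\Delta z$. At $\lambda_0$,
\[
\beta-2=P_{101}-P_{011}=\psi\cdot[Y,Y_1]=H_{\xi\xi z}F_\xi .
\]
Therefore
\[
\mathcal M=t^\gamma em+\tfrac12e^2m+o(1)\,t^\gamma|e||\Delta z|,\qquad
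\dot m=(\beta-2+o(1))e+O(|\Delta z|).
\]
By \eqref{e:dz}, $\int t^\gamma|e||\Delta z|\le C\int t^{1+\gamma}e^2$. An
integration by parts gives
\[
\int t^\gamma em=\frac\gamma{2(2-\beta)}\int t^{\gamma-1}m^2+o(1)\int t^{1+\gamma}e^2,
\]
and the first term on the right is nonnegative. Since $-1<\beta<0$, we also
have $|m|\le4\int_0^t|e|$. H\"older's inequality and \eqref{e:hardy}, with
$q=3$ and $\sigma=-2$, then give $\frac12\int e^2|m|\le6\int t|e|^3$. Inserting
these estimates in \eqref{e:id} and writing $\rho=t^{-\gamma}|e|$, we obtain
\begin{equation}\label{e:key}
\int t^{1+3\gamma}\rho^2\le50\int t^{1+3\gamma}\rho^3 .
\end{equation}

Suppose that $e\not\equiv0$. By \eqref{e:key} there is a last time $\tau>0$ at
which $\rho\ge1/100$, and
\begin{equation}\label{e:key2}
\int t^{1+3\gamma}\rho^2\le100\int_0^\tau t^{1+3\gamma}\rho^3 .
\end{equation}
In the rest of the proof, $c$ and $C$ depend only on $p$. Put
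\[
h=u-\tilde u,\qquad D=\int t^{-p\eta}\big(|t^\eta h|^2+|t^\eta h|^3\big)\in(0,\infty).
\]
From $\dot e=h+\Delta\phi$ we get $|e|\le2\int_0^t|h|$. Hence \eqref{e:hardy}
and the Cauchy--Schwarz inequality give
\[
\int t^{-p\eta}(\rho^2+\rho^3)\le CD,\qquad \rho(\tau)^2\le4D\tau^{p\eta-1}.
\]
In particular $\tau^{1-p\eta}\le CD$, and the right side of \eqref{e:key2} is
at most $C\tau^{1+3\gamma+p\eta}D$. Applying the Cauchy--Schwarz inequality
separately on $(0,\tau)$ and $(\tau,b)$,
\begin{equation}\label{e:lin}
\int t^{-p\eta}\rho\le C\big(D\tau^{1-p\eta}\big)^{1/2}
+C\big(\tau^{1+3\gamma+p\eta}D\cdot\tau^{-3\gamma-2p\eta}\big)^{1/2}\le CD .
\end{equation}

Along the reference,
$Q\sim2\gamma(\beta+\gamma)t^{2\gamma-1}$ and
$\beta+\gamma=\gamma\eta/(3\gamma+1)$. So \eqref{e:ric} gives
$\dot{\tilde v}\sim-\gamma\eta t^{-1-\eta}$. Thus
$\tilde u\sim\gamma t^{-\eta}$, and $|\dot{\tilde u}|\le\eta t^{-1-\eta}$ for
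small $b$. Substitute $h=\dot e-\Delta\phi$ and integrate by parts, noting
that the boundary terms vanish. This yields
\[
\Big|\int\tilde u^{p-1}h\Big|\le(C\eta+o(1))\int t^{-p\eta}\rho .
\]
Finally,
$|s+h|^p\ge s^p+ps^{p-1}h+c(s^{p-2}h^2+s^{p-3}|h|^3)$ for $s>0$. Together with
\eqref{e:lin}, this gives
\[
\int|u|^p-\int|\tilde u|^p\ge(c-C\eta-o(1))D>0
\]
if $\eta_p$, and then $b$, is small. This contradicts the choice of the
competitor.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Unbounded Controls of Arbitrarily Slow Growth}\label{s:high}

Let $\mathfrak f_N$ be the span of the brackets of length at most $N$ in the
free Lie algebra on two generators.

\begin{definition}
A system is \emph{$N$-free} at a point if the evaluation of brackets of
$X_0,X_1$ at that point is an injective map $\mathfrak f_N\to\R^{1+n}$.
\end{definition}

This is a condition on the dimensions of the derived flag of
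$\operatorname{span}\{X_0,X_1\}$, so it passes to the local form
\eqref{e:loc}. The aim of this section is the following statement, in which no
Lagrangian appears.

\begin{proposition}\label{p:free}
There is an integer $N$ with the following property. Let the system be
$N$-free at the origin, and let $\Gamma\ge1$ be nondecreasing and unbounded.
Then an abnormal trajectory issues from the origin whose control $\tilde v$ is
essentially unbounded on every interval $(0,b)$ and satisfies
$|\tilde v(t)|\le C\,\Gamma(|\log t|)$. For small $b$, it is the only control
on $[0,b]$ with $\|v\|\le1$ which joins the endpoints of this trajectory.
\end{proposition}

The profile of the control will be the function
\[
\zeta(s)=\int_0^s\Big(\frac9{(5-4\cos\tau)(5-4\cos\omega\tau)}-1\Big)\dd\tau .
\]

\begin{lemma}\label{l:slow}
There is $\omega\in(1,2)$ such that the odd function $\zeta$ is unbounded and
$|\zeta(s)|\le C\,\Gamma(|s|)$.
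\end{lemma}

\begin{proof}
For irrational $\omega$, the Fourier series of the Poisson kernel gives
\[
\zeta(s)=\sum_{(i,j)\ne(0,0)}2^{-|i|-|j|}\,\frac{\sin((j\omega-i)s)}{j\omega-i}.
\]
Let $p_l/q_l$ be the convergents of $\omega$. Put $c_l=2^{-p_l-q_l}\le2^{-l}$
and $\delta_l=|q_l\omega-p_l|$, so that $q_{l+1}<1/\delta_l<2q_{l+1}$. By
Legendre's theorem, if $j\ne0$ and $(i,j)$ is not a multiple of any
$(p_l,q_l)$, then $|j\omega-i|\ge1/(2|j|)$. Hence
\begin{equation}\label{e:zeta}
|\zeta(s)|\le C+8\sum_lc_l\min\{|s|,q_{l+1}\}.
\end{equation}
Choose $s_k\uparrow\infty$ with $\Gamma(s_k)\ge k^2$, and $1\le l_1<l_2<\cdots$
with $2^{-l_k}s_k\le2^{-k}$. For $l=l_k$, choose the next partial quotient so
that $k\le c_lq_{l+1}\le k+1$. This is possible because $2c_lq_l\le1$. Let all
other partial quotients be $1$.

For the other indices $q_{l+1}\le2q_l$, so their contribution to
\eqref{e:zeta} is bounded. If $s_k\le|s|<s_{k+1}$, the indices
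$l_1,\dots,l_k$ contribute $O(k^2)$, and $l_{k+1},l_{k+2},\dots$ contribute
$O(1)$. This proves the upper bound. The mean value of
$\zeta'(s)\cos\delta_ls$ is $c_l$. If $\zeta$ were bounded, integration by
parts would give $\sup|\zeta|\ge c_l/\delta_l\ge k$ for $l=l_k$ and every $k$,
which is absurd.
\end{proof}

Next we estimate the terms by which a free system differs from a model. A
smooth function $E(t,\xi,z)$ has \emph{order $\ge j$} if
$X_{i_1}\cdots X_{i_l}E(0)=0$ whenever $0\le l<j$. Orders add under
multiplication. Along a trajectory from the origin with $\|v\|\le1$, we have
$|\xi|\le t^{1/2}$, and repeated integration gives $E=O(t^{j/2})$. Write
\begin{equation}\label{e:split}
E=E^\circ+\xi E',\qquad E^\circ(t,z)=E(t,0,z).
\end{equation}
By Taylor's formula, $E^\circ-\sum_{i<j}(-\xi)^iX_1^iE/i!$ is a smooth multiple
of $\xi^j$. So if $X_1E$ has order $\ge j-1$, then $E'$ has order $\ge j-1$.

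Given a bounded weight $\alpha(t)$, solve $\dot\mu=-\mu F_z-\alpha E_z$,
$\mu(0)=0$, along the reference trajectory, and put
\[
\pi[\alpha,E]=\alpha E_\xi+\mu F_\xi,\qquad
\mathcal Q(\alpha,E)=\int\alpha\,\Delta E-\int\pi[\alpha,E]\,e .
\]
All derivatives here are evaluated on the reference.

\begin{lemma}\label{l:flat}
Let the reference and the competitor have the same endpoints and satisfy
$\|\tilde v\|,\|v\|\le1$, with $b$ small. Let $E$ have order $\ge j\ge0$. Then,
with $C$ independent of $b$ and of the two trajectories:
\begin{enumerate}
\item[(a)] $\|t^\sigma\Delta E\|\le C\|t^{\sigma+(j-1)/2}e\|$ for every real
$\sigma$;
\item[(b)] $|\mathcal Q(\alpha,E)|\le C\int t^{\sigma+(j-2)/2}e^2$ if
$\sigma\ge0$ and $|\alpha|\le t^\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h(0)=h(b)=0$, then $\|t^\sigma h\|\le C\|t^{\sigma+1/2}\dot h\|$ for every
$\sigma$. This follows from \eqref{e:hardy}; for $\sigma=-1/2$ one first uses
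$t^{-1/2}\le t^{-1}$. In the same way \eqref{e:dz} gives
$\|t^\sigma\Delta z\|\le C\|t^\sigma e\|$. This proves (a) for $j\le1$.
Integrating the derivative of $\mu\,\Delta z$ gives
\[
\mathcal Q(\alpha,E)=\int\alpha\,(\Delta E-E_\xi e-E_z\Delta z)
+\int\mu\,(\Delta F-F_\xi e-F_z\Delta z),
\]
which proves (b) for $j\le1$.

For $j\ge2$ use \eqref{e:split} and induction. Both $X_0E^\circ$ and $E'$ have
order $\ge j-1$. The function $\Delta E^\circ$ vanishes at $0$ and $b$, and its
derivative is $\Delta(X_0E^\circ)$. Also
$\Delta(\xi E')=eE'+\tilde\xi\,\Delta E'$, with $E'$ evaluated on the
competitor. This gives (a). For (b), put $\alpha_1=\int_0^t\alpha$. Then
\[
\mathcal Q(\alpha,E^\circ)=-\mathcal Q(\alpha_1,X_0E^\circ),\qquad
\mathcal Q(\alpha,\xi E')=\mathcal Q(\alpha\tilde\xi,E')+\int\alpha e\,\Delta E' .
\]
The second identity is immediate from the definition. For the first, let $\mu$
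and $\mu_1$ correspond to $(\alpha,E^\circ)$ and $(\alpha_1,X_0E^\circ)$. The
covector $\mu+\mu_1+\alpha_1E^\circ_z$ solves the homogeneous adjoint equation
and vanishes at $0$, so it is zero. Hence
$\pi[\alpha,E^\circ]=-\pi[\alpha_1,X_0E^\circ]$, and it remains to integrate
$\alpha\,\Delta E^\circ$ by parts. The two terms $\mathcal Q$ on the right are
estimated by induction. Finally, with $2s=\sigma+(j-2)/2$, part (a) gives
$|\int\alpha e\,\Delta E'|\le\|t^se\|\,\|t^{\sigma-s}\Delta E'\|\le C\|t^se\|^2$.
\end{proof}

\begin{proof} \emph{(Proposition~\ref{p:free})}
Take $\omega$ from Lemma~\ref{l:slow}.

\smallskip
\emph{Step 1: a polynomial model.} The function $1/(1+\zeta')$ is a
trigonometric polynomial with frequencies $0,1,\omega,\omega\pm1$. So $\zeta$
solves
\[
\mathcal R:=(1+\zeta')^{10}\,\partial_s
\prod_{\omega'\in\{1,\,\omega,\,\omega-1,\,\omega+1\}}(\partial_s^2+\omega'^2)\,
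\frac1{1+\zeta'}=0 .
\]
Here $\mathcal R$ is a polynomial of degree at most $10$ in
$\zeta',\dots,\zeta^{(10)}$. It is affine in $\zeta^{(10)}$, with coefficient
$-(1+\zeta')^8$. The relations $W_0=\zeta$ and $W_{j+1}=(\partial_s+11-j)W_j$
define a triangular linear change of variables from
$(\zeta,\dots,\zeta^{(10)})$ to $W=(W_0,\dots,W_{10})$. We regard $\mathcal R$
as a function of $W$, and let $\bar W(t)$ be our solution at $s=\log t$. Put
\[
w_j=t^{11-j}W_j,\qquad \xi=w_{10},\qquad R(t,w)=t^{110}\mathcal R(W).
\]
Then $R$ is a polynomial. The model is the system
\[
\dot\xi=v,\qquad\dot w_j=w_{j+1}\quad(0\le j\le9),\qquad\dot y=\tfrac12R^2,
\]
issued from the origin with the covector $\dd y$. Write the adjoint variable
of $w_j$ as $t^{210+j}U_j$. With $W_{11}=v$ and $U_{-1}=0$, the state and
adjoint equations become
\begin{equation}\label{e:model}
t\dot W_j=W_{j+1}-(11-j)W_j,\qquad
t\dot U_j=-(210+j)U_j-U_{j-1}-\mathcal R\mathcal R_{W_j}.
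\end{equation}
The functions $\hat P_J$ of the model satisfy
\[
\hat P=t^{219}(U_9+\mathcal R\mathcal R_{W_{10}}),\qquad
\hat P_1=t^{218}\mathcal R_{W_{10}}^2 .
\]
Differentiating $\hat P$ along \eqref{e:model}, we find
\[
V:=-\hat P_0/\hat P_1=W_{10}+\Pi/\mathcal R_{W_{10}}^2,
\]
where $\Pi$ is a polynomial in $U$ and $\zeta',\dots,\zeta^{(10)}$. Let $G$ be
the vector field \eqref{e:model} with $v=V$. It has the solution $(\bar W,0)$,
along which $\hat P\equiv0$.

Neither $G$ nor $\mathcal R$ involves the variable $\zeta$ itself. Along
$\bar W$ the derivatives of $\zeta$ are bounded and $1+\zeta'\ge1/9$, uniformly
in $\omega$. So there are absolute constants $\varepsilon$ and $\Lambda$ such
that, on the balls of radius $\varepsilon$ about $(\bar W(t),0)$, the maps $G$
and $\mathcal R$ are $\Lambda$-Lipschitz and $|\mathcal R_{W_{10}}|\ge1/\Lambda$.
We fix $\nu>\Lambda$, to be chosen in Step 4 in terms of $\varepsilon$ and
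$\Lambda$ only, and an integer $N\ge2\nu+440$.

\smallskip
\emph{Step 2: transfer to the given system.} By the
Poincar\'e--Birkhoff--Witt theorem, the span of the words of length at most
$N$ has a basis of ordered monomials in a homogeneous basis of $\mathfrak f_N$.
The corresponding vector fields are independent at the origin. So these
monomials, evaluated at the origin, are independent functionals on smooth
functions. Hence there are functions $w_0,\dots,w_9,y$ of $(t,\xi,z)$ whose
derivatives at the origin along all words of length at most $N$ are those of
the model coordinates. By \eqref{e:split} we may take them independent of
$\xi$. With $w_{10}=\xi$ and $R=R(t,w)$, the functions
\[
E_j=X_0w_j-w_{j+1}\quad(0\le j\le9),\qquad E_*=X_0y-\tfrac12R^2
\]
have order $\ge N$. Take $\psi^0=y_z(0)$. Then $P_J(\lambda_0)=(Y_Jy)(0)$
equals the initial value of $\hat P_J$ for $|J|\le N-2$.

Apply Lemma~\ref{l:shadow} to the variables $(W,U)$, with $\gamma=1$ and with
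$W^*$ the unit vector of the coordinate $W_{10}$. The controls satisfy
\begin{equation}\label{e:vr}
v_r(t)=11!\,\zeta(\log t)+O(1)=O(|\log t|).
\end{equation}
Undoing the scaling, $(W_r,U_r)$ gives the solution of the model with control
$v_r$. Repeated integration of \eqref{e:P} gives
$P_i-\hat P_i=O(t^{N/2-1})$ for $i=0,1$. Since $\hat P_1\ge t^{218}/\Lambda^2$,
the hypotheses of part (b) of the lemma hold. We obtain an abnormal control
$\tilde v=v_r$. By \eqref{e:vr} and Lemma~\ref{l:slow} it is unbounded and has
the required growth.

From now on $W_j=t^{j-11}w_j$ is computed from the functions $w_j$ on the
given system. Along the reference, these functions differ from the model states
by iterated integrals of the $E_j$, hence by $O(t^{N/2})$. So
$\tilde W=\bar W+O(t^\nu)$, and the value $\tilde R$ of $R$ on the reference
satisfies $|\tilde R|\le t^{\nu+1}$.

\smallskip
\emph{Step 3: the constraint on $y$.} Take a competitor with $\|v\|\le1$. If
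$\mu$ corresponds to $(1,X_0y)$, then $y_z+\mu$ solves the adjoint equation
with initial value $\psi^0$. So $\pi[1,X_0y]=\psi\cdot F_\xi=P=0$. Also
$\int\Delta(X_0y)=\Delta y(b)=0$. Therefore
\[
0=\mathcal Q(1,X_0y)=\tfrac12\|\Delta R\|^2+\mathcal Q(\tilde R,R)+\mathcal Q(1,E_*).
\]
Put $\mathcal S=|\Delta R|+\sum_j|\Delta E_j|$. Lemma~\ref{l:flat} gives
\begin{equation}\label{e:S}
\|\mathcal S\|\le C\|t^{\nu/2}e\| .
\end{equation}

\smallskip
\emph{Step 4: stability of the equation $\mathcal R=0$.} Let
\[
\varrho=\min\big\{|(\Delta W_0,\dots,\Delta W_9)|,\ \varepsilon/2\big\}.
\]
This function is bounded and locally Lipschitz on $(0,b]$, and $\varrho(b)=0$.
Where $\varrho<\varepsilon/2$, the fact that $\mathcal R$ is affine in $W_{10}$
gives
\[
|e|/t=|\Delta W_{10}|\le\Lambda^2\varrho+\Lambda t^{-110}|\Delta R| .
\]
For $j\le9$ we have
$t\,\Delta\dot W_j=\Delta W_{j+1}-(11-j)\Delta W_j+t^{j-10}\Delta E_j$. Where
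$\varrho=\varepsilon/2$, we have $\dot\varrho=0$ almost everywhere and
$|e|\le2$. Thus, almost everywhere,
\[
t|\dot\varrho|+|e|\le\Lambda_1(\varrho+t^{-110}\mathcal S),
\]
with $\Lambda_1\ge\Lambda$ depending only on $\varepsilon$ and $\Lambda$. Put
$\sigma=2\Lambda_1+110$ and choose $\nu=2\sigma+2$. By \eqref{e:hardy},
\[
\|t^\sigma\varrho\|\le\sigma^{-1}\|t^{\sigma+1}\dot\varrho\|
\le\tfrac12\big(\|t^\sigma\varrho\|+\|\mathcal S\|\big).
\]
So $\|t^\sigma\varrho\|\le\|\mathcal S\|$, and \eqref{e:S} gives
$\|t^\sigma e\|\le2\Lambda_1\|\mathcal S\|\le Cb\,\|t^\sigma e\|$. For small
$b$ this forces $e\equiv0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Generic Regularity Result}\label{s:main}

We can now state the main results. The first applies to an individual system
and makes no normality assumption.

\begin{theorem}\label{t:suff}
Let $n\ge1$ and $j\in\{2,3\}$. A system in $\Sigma_n$ which satisfies $(S_j)$
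everywhere is $\theta$-regular for every $\theta$ which satisfies $(C_j)$.
\end{theorem}

\begin{theorem}\label{t:main}
\begin{enumerate}
\item[(a)] For $n\le3$ there is an open and dense subset of $\Sigma_n$ whose
systems are $\theta$-regular for every $\theta$ such that
\begin{equation}\label{e:test}
\int_1^\infty\frac{\theta(r)}{r^{n+1}}\,\dd r=\infty .
\end{equation}
\item[(b)] For $n=2,3$ there is a nonempty open subset of $\Sigma_n$ whose
systems are not $\theta$-regular for any $\theta$ which violates
\eqref{e:test}.
\item[(c)] For $n\ge4$ and $p\ge4$ there is a nonempty open subset of
$\Sigma_n$ for each of whose systems the problem $(P)$, with $L=|u|^p$ and
suitable boundary data, has a unique minimizer, and this minimizer is not
Lipschitzian.
\end{enumerate}
\end{theorem}

\begin{remark}
For $n=1$ condition \eqref{e:test} always holds. For $\theta(r)=r^p$ with
$p>1$, the theorem says that $\theta$-regularity is generic if and only if
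$n\le3$ and $p\ge n$.
\end{remark}

\begin{theorem}\label{t:high}
There is an integer $n_0$ such that, for every $n\ge n_0$, all systems in an
open and dense subset of $\Sigma_n$ have the following property. For every
continuous $L$ with $L\ge cu^2-k$, $c>0$, there are $b>0$ and $B\in\R^n$ such
that the problem $(P)$ with $a=0$ and $A=0$ has a unique minimizer, and this
minimizer is not Lipschitzian. In particular, these systems are
$\theta$-regular for no $\theta$.
\end{theorem}

\begin{proof} \emph{(Theorems \ref{t:suff} and \ref{t:main})}
Theorem~\ref{t:suff} follows from Lemma~\ref{l:pmp} and
Proposition~\ref{p:pos}. Together with Lemma~\ref{l:gen}, these give part (a)
of Theorem~\ref{t:main}. Parts (b) and (c) follow from Lemmas \ref{l:open} and
\ref{l:exist} and Proposition~\ref{p:min}. The minimizers are not Lipschitzian
because $\tilde\xi\sim c_0t^\gamma$ with $\gamma<1$.
\end{proof}

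\begin{proof} \emph{(Theorem~\ref{t:high})}
Take $N$ from Proposition~\ref{p:free} and put $n_0=\dim\mathfrak f_N$. Being
$N$-free at the origin is a Zariski open condition on the jet of $(f,g)$
there. For $n\ge n_0$ it is satisfied by the generators of the free nilpotent
group of step $N$, multiplied by a Euclidean factor. So it holds on an open
and dense subset of $\Sigma_n$.

Given $L$, choose $\Gamma$ growing so slowly that, for large $s$, we have
$L(t,x,u)\le s$ whenever $|(t,x)|\le1$ and $|u|\le\Gamma(s)^2$. Along the
trajectory of Proposition~\ref{p:free} we then have $L\le|\log t|$ for small
$t$. So its cost on $[0,b]$ tends to $0$ with $b$. A competitor whose cost is
not larger has $\|u\|=o(1)$. Hence it stays near the origin, has $\|v\|\le1$,
and coincides with the reference. The reference is not Lipschitzian because
$\dot{\tilde\xi}=\tilde v$ is unbounded. For the last assertion take
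$L=\theta(|u|)+u^2$.
\end{proof}

\begin{remark}
The same proof gives Theorem~\ref{t:high} within the class of autonomous
systems. It also shows that, for small $b$, the cost of every other admissible
control exceeds the minimum by a fixed amount. So the infimum over bounded
controls, which may be $+\infty$, is strictly larger than the minimum.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{An Example}\label{s:ex}

Both sides of the threshold can be seen in one system. Let $\chi(t,x)$ be
smooth, compactly supported, and equal to $1$ near the origin.

\begin{example}
\begin{gather*}
\int_a^bu^2\,\dd t\longrightarrow\min,\\
\dot x_1=u,\qquad\dot x_2=\chi\,x_1,\qquad
\dot x_3=\chi\,\big(\tfrac14x_1^4-t^2x_1+x_2x_1^2+tx_3x_1^2\big).
\end{gather*}
\end{example}

The derivatives $\varphi_t$ and $\varphi_x$ are bounded and
$L\ge|\varphi|^2-C$, so all hypotheses of Theorem~\ref{t:torres} hold. The
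origin carries a point of type 3. By Proposition~\ref{p:min}, for suitable
boundary data the unique minimizer has $u\sim\frac23t^{-1/3}$. By the proof of
Lemma~\ref{l:open}, a singularity of this order is present in every nearby
system. So the exception made in Theorem~\ref{t:torres} cannot be removed by
perturbing the dynamics, even for the energy functional.

At the origin $g=(1,0,0)$, $Y=(0,1,0)$ and $Y_{00}=(0,0,-2)$. Thus $(S_3)$
holds in a neighborhood of it. Replace $u^2$ by $\theta(|u|)$, where
$\theta(r)=r^3(\log r)^{-s}$ for large $r$. If $s\le1$, all minimizers contained
in that neighborhood are Lipschitzian, by Lemma~\ref{l:pmp} and
Proposition~\ref{p:pos}. If $s>1$, short initial arcs of the singular
trajectory are again minimizers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Final Remarks}

Under a Tonelli--Morrey condition, any superlinear coercivity bounds the normal
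minimizing controls. For abnormal ones the coercivity has to match the brackets
of the system. With one input, quadratic growth is generically enough in the
plane and cubic growth in dimension three. No power is enough from dimension
four on, and no growth at all is enough in high dimension. There, by
Theorem~\ref{t:high}, no additional hypothesis on a continuous, quadratically
coercive Lagrangian can give regularity for all boundary data. A positive
answer to the question of \cite{T} must then restrict the boundary data, or
restrict the system to a nowhere dense class.

Some points are not settled here. Our $n_0$ is very large, and for
$4\le n<n_0$ we do not know whether some superpolynomial $\theta$ gives generic
regularity. The dimensions in Theorem~\ref{t:main} refer to time-dependent
systems and may be different for autonomous ones. Finally, all the
singularities constructed here occur at the initial time, and we have not
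determined the thresholds for regularity in the interior of the interval.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
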